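# A converse of the direct method for superquadratic, asymptotically uniformly convex multiple integrals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a functional "solvable" if it attains its infimum after subtraction of any continuous linear form. We consider $J(u)=\int_\Omega W(x,\nabla u)\,dx$ for vector-valued maps of $n\ge2$ variables with fixed boundary conditions. The Carathéodory integrand $W$ is assumed to differ by $o(|F|^p)$, with $p>2$, from a $p$-uniformly convex function of $p$-growth. We prove that $J$ is solvable if and only if $W$ is quasiconvex, that is, if and only if $J$ is weakly lower-semicontinuous. The main tool is a nonconvex Brøndsted–Rockafellar property, obtained by loading thin walls at infinitely many scales. It also shows that every minimizer of a tilted relaxed problem is a norm limit of unique minimizers of nearby ones. It follows that, in this class, the theorem of Volle and Hiriart-Urruty on "adequate" functions needs no semicontinuity assumption. For scalar maps, solvability is equivalent to convexity of $W$ for every $p>1$, under two-sided $p$-growth alone. The equivalence fails for $n=1$, and for vector-valued maps with $p=2$ and slip boundary conditions.

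*Keywords:* Tilted function, adequate function, weak lower-semicontinuity, quasiconvexity, relaxation, dead load, Brøndsted–Rockafellar theorem.

## 1. Introduction to the problem and its background

For a function $J$ on a reflexive Banach space $X$ and for $x^*\in X^*$, let $MJ(x^*)$ be the set of global minimizers of the tilted function $J-\langle x^*,\cdot\rangle$. Suppose that $J$ grows superlinearly. Volle and Hiriart-Urruty [VHU] then call $J$ *adequate* if $MJ(x^*)$ is a singleton for every $x^*$. They prove that a weakly lower-semicontinuous adequate function is essentially strictly convex; see [SR], [RS] for extensions. Weak lower-semicontinuity cannot be dropped in general, as the nonconvex Chebyshev sets of [Ch] show.

For multiple integrals, weak lower-semicontinuity amounts to Morrey's quasiconvexity [Mo], and by the direct method it makes every $MJ(x^*)$ nonempty. We ask the converse question: **does the mere existence of minimizers for all tilts force weak lower-semicontinuity?** In the language of elasticity, is quasiconvexity necessary for solving all dead-load problems?

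Let $\Omega\subset\mathbb R^n$ be a bounded connected Lipschitz open set, $1<p<\infty$ and $p'=p/(p-1)$. Let $X$ be a closed subspace of $W^{1,p}(\Omega;\mathbb R^m)$ that contains $W_0^{1,p}$ and no nonzero constant, so that Poincaré's inequality holds on $X$. We fix $u_0\in W^{1,p}$ and consider
$$J(u)=\int_\Omega W(x,\nabla u)\,dx+\int_\Omega k(x,u)\,dx,\qquad u\in\mathcal U:=u_0+X,$$
identifying $\mathcal U$ with $X$ by translation. The integrands $W$ and $k$ are Carathéodory, and
$$c|F|^p-C\le W(x,F)\le C(1+|F|^p)\qquad(c>0).\tag{1}$$
We answer the question positively for $n\ge2$ in each of the following cases.

**(V)** *Vectorial case.* Here $m\ge1$, $p>2$, and $|k(x,s)|\le C(1+|s|^r)$ for some $r<p$. Moreover there is a convex $g:\mathbb R^{m\times n}\to\mathbb R$ with $g(F)\le C(1+|F|^p)$ such that
$$g(A)+g(B)-2g\left(\tfrac{A+B}2\right)\ge c_0|A-B|^p\qquad(c_0>0),\tag{2}$$
$$|W(x,F)-g(F)|\le\varepsilon|F|^p+C_\varepsilon\quad\text{for every }\varepsilon>0.\tag{3}$$

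**(S)** *Scalar case.* Here $m=1$, $p>1$ and $k=0$.

Case (V) implies (1) and requires no smoothness. It includes $\operatorname{dist}^p(F,\mathcal K)$ for compact $\mathcal K$ and $p>2$, and the multiwell energies $\prod_{i=1}^N|F-A_i|^2$ with $N\ge2$. It also includes the Saint Venant–Kirchhoff energy $|F^TF-I|^2$, for which (2) is the Clarkson–McCarthy inequality.

The closest earlier result is due to Ball and Murat [BM, Section 5]. They show that quasiconvexity at $A$ is necessary for existence, with boundary values $Ax$, under all *nonlinear* lower-order perturbations. A term such as $|u-Ax|^2$ singles out the affine map among the relaxed minimizers. A linear form cannot single out a non-extreme minimizer in this way, and the obstacle is real: for $n=1$, Lyapunov's theorem gives existence for all tilts without any convexity (compare [CC]).

For $n\ge2$, many nonconvex problems without load have solutions. We refer to [Ce], [Fr], [Sy] for characterizations in the scalar case, and to [DM] for the vectorial case. Moreover, by Asplund's theorem [As], $MJ(x^*)\neq\emptyset$ for a residual set of $x^*$, whatever $W$ is. The loads we have to construct are therefore exceptional.

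Every $x^*\in X^*$ has the form $w\mapsto\int_\Omega\sigma:\nabla w$ with $\sigma\in L^{p'}$, and we write $J_\sigma(v)=J(v)-\int_\Omega\sigma:\nabla v$. An *$\eta$-minimizer* of $J_\sigma$ is a $v\in\mathcal U$ with $J_\sigma(v)\le\inf J_\sigma+\eta$. In both cases $J$ is norm-continuous and $J(v)\ge c\|\nabla v\|_p^p-C$.

## 2. "Solvable" vs weakly lower-semicontinuous functionals

**Definition.** The functional $J$ is *solvable* if $MJ(x^*)\ne\emptyset$ for every $x^*\in X^*$. A map $u\in\mathcal U$ is *exposed* for $J$ if $MJ(x^*)=\{u\}$ for some $x^*$.

A continuous $f$ is *quasiconvex* if $\int_\Omega f(F+\nabla\varphi)\ge|\Omega|f(F)$ for all $F$ and all $\varphi\in C_c^\infty(\Omega;\mathbb R^m)$. We write $Qf$ for the quasiconvex envelope, which is the convex envelope $f^{**}$ when $m=1$. We shall use the classical semicontinuity and relaxation theorems ([AF]; [Da, Chapters 8 and 9]).

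**Theorem A.** *Let $f$ be a Carathéodory integrand satisfying (1).*

*(a) If $f(x,\cdot)$ is quasiconvex for a.e. $x$ and $E\subset\Omega$ is measurable, then $\int_Ef(x,\nabla u)$ is sequentially weakly lower-semicontinuous on $W^{1,p}(\Omega)$.*

*(b) $Qf$ is Carathéodory. For every open $S\subset\Omega$ and $u\in W^{1,p}(\Omega)$ there are $\varphi_i\rightharpoonup0$ in $W_0^{1,p}(S)$ with $\int_Sf(x,\nabla u+\nabla\varphi_i)\to\int_SQf(x,\nabla u)$.*

Quasiconvex functions are separately convex. Hence, by [Da, Proposition 2.32] and scaling, a quasiconvex $f$ with $|f(F)|\le a(\rho+|F|)^p$ satisfies
$$|f(F)-f(G)|\le C_*a(\rho+|F|+|G|)^{p-1}|F-G|,\qquad C_*=C_*(m,n,p).\tag{4}$$

Here is our main result.

**Theorem 1.** *Let $n\ge2$ and assume (V) or (S). The following are equivalent:*

*(i) $J$ is solvable;*

*(ii) $J$ is weakly lower-semicontinuous on $\mathcal U$;*

*(iii) $W(x,\cdot)$ is quasiconvex for a.e. $x\in\Omega$.*

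The boundary datum in (i) is fixed and arbitrary. In case (V), the theorem rests on the abundance of exposed maps.

**Theorem 2.** *Let $n\ge2$, assume (V), and let $W(x,\cdot)$ be quasiconvex for a.e. $x$.*

*(a) For every $u\in\mathcal U$ there are exposed maps $u_i$ with $\nabla u_i\to\nabla u$ in measure.*

*(b) If $u\in MJ(x^*)$, there are $x_i^*\to x^*$ and $u_i\to u$, both in norm, with $MJ(x_i^*)=\{u_i\}$.*

Part (b) says that the graph of $MJ$ is the norm closure of its single-valued part. It applies even to a minimizer that is the midpoint of two others. We prove Theorem 2 in Sections 3 and 4, and first draw its consequences.

PROOF OF THEOREM 1. The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) follow from Theorem A(a), Rellich's theorem and coercivity.

Let $\bar J\le J$ be obtained by replacing $W$ with $QW$. By Theorem A(b), corresponding tilts of $J$ and $\bar J$ have the same infimum. Therefore
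$$M\bar J(x^*)=\{u\}\ \text{ and }\ MJ(x^*)\ne\emptyset\quad\Longrightarrow\quad W(x,\nabla u)=QW(x,\nabla u)\ \text{ a.e.}\tag{5}$$
Assume (i). It suffices to prove
$$W(x,\nabla u)=QW(x,\nabla u)\ \text{ a.e., for every }u\in\mathcal U.\tag{6}$$
Indeed, on a ball compactly contained in $\Omega$ we can give $\nabla u$ any constant rational value, and (iii) follows by continuity.

In case (V), $QW$ again satisfies (3), because $W$ lies above the convex function $(1-\varepsilon)g-C'_\varepsilon$ for every $\varepsilon\in(0,1)$. By (5), the equality in (6) holds for all maps exposed for $\bar J$. By Theorem 2(a) and passage to an a.e. convergent subsequence, it holds for all $u$. In case (S), (6) is proved in Section 5. □

**Corollary 1.** *Let $n\ge2$ and assume (V) or (S). Then $J$ is adequate if and only if it is strictly convex.*

PROOF. An adequate $J$ is weakly lower-semicontinuous by Theorem 1, hence essentially strictly convex by [VHU, Theorem 1]. Being finite and continuous, it is subdifferentiable everywhere, and so strictly convex. The converse is standard. □

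**Corollary 2.** *Let $n\ge2$ and assume (V). If $M\bar J(x^*)\ne MJ(x^*)$, then $x^*$ is a norm limit of forms $x_i^*$ with $MJ(x_i^*)=\emptyset$.*

PROOF. There is $u\in M\bar J(x^*)$ with $J(u)>\bar J(u)$. Apply Theorem 2(b) to $\bar J$. By continuity, $J(u_i)>\bar J(u_i)$ for large $i$, and (5) gives the conclusion. □

For instance, let $W=W(F)$ satisfy (V), let $k=0$, and take Dirichlet data $Ax$ with $QW(A)<W(A)$. Even when convex integration produces a minimizer, some arbitrarily small load destroys existence.

## 3. Stiff walls

In this section and the next, $n\ge2$, (V) holds and $W(x,\cdot)$ is quasiconvex. Unless stated otherwise, constants depend only on $\Omega$, $W$, $g$, $p$ and the parameters $\alpha,\delta$ below. In particular, they do not depend on $k$.

Since $p>2$, a material strained to amplitude $R$ has stiffness of order $R^{p-2}$. We shall use a load to strain a fine grid of walls of volume fraction about $\theta$. This adds a stiffness of order $\theta R^{p-2}$ to the body, at the price of an error $O(\theta^\alpha)$, for any $\alpha<1$.

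Put $c_1=2^{-p}c_0$. For $R\ge1$, let $\mathcal S_R(x)$ be the set of matrices $G$ for which there is a matrix $\tau$ with
$$W(x,F)\ge W(x,G)+\tau:(F-G)+R^{p-2}|F-G|^2+c_1|F-G|^p\quad\text{for all }F.\tag{7}$$
By (1), such a $\tau$ satisfies $|\tau|\le C(1+|G|)^{p-1}$. In particular $\mathcal S_R(x)$ is closed.

**Proposition 1.** *For every $\varepsilon>0$ there is $\Lambda\ge1$ such that $\operatorname{dist}(A,\mathcal S_R(x))\le\varepsilon(\Lambda R+|A|)$ for all $A$, all $R\ge1$ and a.e. $x$.*

PROOF. Take $\zeta\in\partial g(A)$. By (2),
$$g(F)\ge g(A)+\zeta:(F-A)+c_0|F-A|^p.$$
Put $\psi(Z)=R^{p-2}|Z|^2+\frac{c_0}2|Z|^p$. By (3), the function $F\mapsto W(x,F)-\zeta:F-\psi(F-A)$ is coercive. Let $G$ minimize it. By Clarkson's inequality, $|\cdot|^p$ satisfies (2) with constant $2^{1-p}$. Hence (7) holds with $\tau=\zeta+D\psi(G-A)$.

Put $d=|G-A|$. Comparing the values at $G$ and at $A$, we get for every $\varepsilon'>0$
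$$\tfrac{c_0}2d^p\le R^{p-2}d^2+\varepsilon'\big((|A|+d)^p+|A|^p\big)+2C_{\varepsilon'}.$$
Since $R^{p-2}d^2\le\frac{c_0}8d^p+CR^p$, a small $\varepsilon'$ gives the claim. □

Next we realize these matrices, approximately, as gradients.

**Proposition 2.** *Let $S\subset\Omega$ be open, $u\in W^{1,p}(\Omega)$, $R\ge1$ and $\gamma>0$. There are $u'\in u+W_0^{1,p}(S)$ and $\tau\in L^{p'}(S)$ with*
$$\int_S|\nabla u'|^p+|\tau|^{p'}\le C\int_S R^p+|\nabla u|^p\tag{8}$$
*such that, with $c_2=2^{1-p}c_1$, every matrix field $Z\in L^p(S)$ satisfies*
$$\int_SW(x,\nabla u'+Z)-W(x,\nabla u')-\tau:Z\ \ge\ \int_S\left(\tfrac12R^{p-2}|Z|^2+c_2|Z|^p\right)-\gamma.\tag{9}$$

PROOF. It is enough to impose (7) for rational $F$, so the set of triples $(x,G,\tau)$ satisfying it is measurable. By the projection and selection theorems [CV, Chapter III], the integrands
$$f_i(x,F)=|F|^p+i\operatorname{dist}^p(F,\mathcal S_R(x)),\qquad i\ge1,$$
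are Carathéodory, and nearest points $G$ with their slopes $\tau$ can be chosen measurably.

Fix $\varepsilon\le1$ with $3^{p-1}C_*\varepsilon\le\frac12$, and put $\rho=\Lambda R$. For fixed $x$ and $i$, the number $a=\sup_FQf_i(x,F)/(\rho+|F|)^p$ is finite. If $G\in\mathcal S_R(x)$ is nearest to $F$, then $Qf_i(x,G)\le|G|^p$. So (4) and Proposition 1 give
$$Qf_i(x,F)\le(2^p+3^{p-1}C_*\varepsilon a)(\rho+|F|)^p.$$
Thus $a\le2^{p+1}$, independently of $i$. Theorem A(b) now provides $u_i\in u+W_0^{1,p}(S)$ with $\int_Sf_i(x,\nabla u_i)\le C\int_S(R^p+|\nabla u|^p)$.

Write $\nabla u_i=G_i+Y_i$, where $G_i(x)$ is a nearest point in $\mathcal S_R(x)$, with slope $\tau_i(x)$. Then $(u_i,\tau_i)$ satisfies (8), and $Y_i\to0$ in $L^p$. We apply (7) with $F=\nabla u_i+Z$, and (4) to $W(x,\nabla u_i)-W(x,G_i)$. The integrand on the left of (9) is then at least
$$\tfrac12R^{p-2}|Z|^2+c_2|Z|^p-R^{p-2}|Y_i|^2-C(1+|G_i|+|Y_i|)^{p-1}|Y_i|.$$
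The last two terms tend to $0$ in $L^1(S)$. We take $i$ large. □

We now define the walls. Let $\omega\subset\Omega$ be open. For $i=1,2$, $j\in\mathbb N$ and $0<t\le1$, put
$$\Sigma_j^i=\{x\in\omega:\ jx_i\in\mathbb Z,\ \operatorname{dist}(x,\partial\omega)\ge1/j\},$$
$$N_j^i(t)=\{x:\operatorname{dist}(x,\Sigma_j^i)<t/j\},\qquad N_j(t)=N_j^1(t)\cup N_j^2(t)\subset\omega.$$
By the Riemann–Lebesgue lemma,
$$\limsup_j\int_{N_j(t)}a\le4t\int_\omega a\qquad\text{for }0\le a\in L^1(\omega).\tag{10}$$

The next estimate says that a competitor gains almost nothing by concentrating its energy in the walls. As in [CE], we exploit convexity at infinity. The proof uses localized translations (compare [Sa]) and De Giorgi's slicing argument.

**Proposition 3.** *Let $0<\alpha<1$ and $\delta>0$. There are $\theta_0\in(0,\frac12)$ and $C$, independent of $\omega$, with the following property. If $0<\theta\le\theta_0$, $v_j\rightharpoonup v$ in $W^{1,p}(\Omega)$ and $\int_\omega(1+|\nabla v_j|^p)\le P$, then*
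$$\liminf_j\left(\int_{\omega\setminus N_j(\theta)}W(x,\nabla v_j)+\delta\int_{N_j(\theta)}|\nabla v_j|^p\right)\ge\int_\omega W(x,\nabla v)-CP\theta^\alpha .$$
*The index $j$ may run through any infinite subset of $\mathbb N$.*

PROOF. Put $I(v)=\int_\omega W(x,\nabla v)$. We pass to a subsequence that realizes the lower limit and along which the following limits exist:
$$e=\lim I(v_j)-I(v),\quad D=\lim\int_{\omega\setminus N_j(\theta)}W(x,\nabla v_j)-I(v),\quad H=\lim\int_{N_j(\theta)}|\nabla v_j|^p.$$
By Theorem A(a), $e\ge0$. More generally,
$$\liminf I(\tilde v_j)\ge I(v)\quad\text{if }\tilde v_j\text{ is bounded in }W^{1,p}\text{ and }\|\tilde v_j-v_j\|_p\to0.\tag{11}$$

*Step 1.* We show that
$$\limsup_j\int_{N_j(t)}(1+|\nabla v_j|^p)\le C(e+Pt^\alpha),\qquad0<t\le1.\tag{12}$$
By symmetry it suffices to treat $N_j^1$, which we denote by $N$ in this step. Let $E(t)$ be the corresponding upper limit.

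Let $0<h\le t/16$ and $y=(h/j,0,\dots,0)$. Take a cut-off $0\le\chi\le1$ equal to $1$ on $N(t/4)$ and to $0$ outside $N(t/2)$, with $|\nabla\chi|\le4j/t$. Put
$$z=\tfrac12\chi\,\big(v_j(\cdot+y)-v_j\big),\qquad A=\nabla v_j,\qquad B=\nabla v_j(\cdot+y).$$
Then $\|z\|_p=O(1/j)$, and
$$\nabla z=\tfrac12\chi(B-A)+Y,\qquad\|Y\|_p\le\tfrac{2h}t\|\nabla v_j\|_{L^p(N(t))}.$$
Applying (11) to $v_j+z$ and to $v_j-z(\cdot-y)$ and adding, we obtain
$$\limsup_j\int_{N(t/2)}W(x,A)+W(x+y,B)-W(x,A+\nabla z)-W(x+y,B-\nabla z)\le2e.$$
Replace $W$ by $g$, using (3) with $\varepsilon=h/t$, and remove $Y$, using (4). The remaining integrand is nonnegative by convexity. On $N(t/4)$ it is at least $c_0|A-B|^p$, by (2). Hence
$$\limsup_j\int_{N(t/4)}|\nabla v_j(\cdot+y)-\nabla v_j|^p\le C\frac ht E(t)+C_{h/t}\,(e+t|\omega|).\tag{13}$$

Let $\Sigma'=\{x\in N(t/8):jx_1\in\mathbb Z\}$ and consider the cylinders
$$Z(s,s')=\{x+(\lambda/j,0,\dots,0):x\in\Sigma',\ s<\lambda<s'\}.$$
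For $h\le t/8$ we have $N(h)\subset Z(-h,h)\subset N(t/4)$. Let $a_j(h)$ and $b_j(h)$ be $h^{-1/p}$ times the $L^p$ norms of $\nabla v_j$ on $Z(0,h)$ and $Z(h,2h)$ respectively. For $h\le t/16$ we have $\min(a_j(h),b_j(h))\le a_j(2h)$. Therefore
$$a_j(h)\le a_j(2h)+h^{-1/p}\|\nabla v_j(\cdot+y)-\nabla v_j\|_{L^p(N(t/4))}.$$
The same holds on the side $Z(-h,0)$. We sum over $h=2^{-4}t,\dots,2^{-l}t$ and use (13). This gives
$$E(2^{-l}t)\le Cl^p2^{-l}E(t)+C_l(e+t|\omega|),$$
with $C$ independent of $l$. Fix $l$ with $Cl^p2^{-l}\le2^{-\alpha l}$ and iterate from $t=1$. Since $E$ is nondecreasing, $E(1)\le P$ and $|\omega|\le P$, we get (12).

*Step 2.* Let $K\ge8$ be an integer, $\theta_0=K^{-K}$ and $T_j=\int_{N_j(K^K\theta)}|\nabla v_j|^p$. For each $j$ there is $t\in\{K\theta,\dots,K^K\theta\}$ such that the layer $L=N_j(t)\setminus N_j(t/K)$ satisfies $\int_L|\nabla v_j|^p\le T_j/K$.

Take $\chi$ as above, now for $N_j$, and let $\varrho$ be the normalized indicator of the ball of radius $t/(8j)$. Put $\tilde v_j=v_j+\chi(\varrho*v_j-v_j)$. On $N_j(t/2)$,
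$$\nabla\tilde v_j=(1-\chi)\nabla v_j+(\varrho*v_j-v_j)\otimes\nabla\chi+\chi\,\varrho*(1_L\nabla v_j)+\chi\,\varrho*(1_{N_j(t/K)}\nabla v_j).$$
The first two terms vanish on $N_j(t/4)$, and the averaging balls centred in $N_j(t/2)\setminus N_j(t/4)$ lie in $L$. So the first three terms have $L^p$ norm at most $C\|\nabla v_j\|_{L^p(L)}$.

The set $N_j(t/K)$ fills at most a fraction $C/K$ of any averaging ball. By Hölder's inequality, the $p$-th power of the last term has integral at most $(C/K)^{p-1}T_j$. Altogether $\int_{N_j(t/2)}|\nabla\tilde v_j|^p\le CT_j/K$, and (1) yields
$$I(\tilde v_j)\le\int_{\omega\setminus N_j(\theta)}W(x,\nabla v_j)+C|N_j(K^K\theta)|+CT_j/K.$$
By (10), (11) and (12),
$$0\le D+\frac{C_1}Ke+C_KP\theta^\alpha.$$
On the other hand, (1) gives $e\le D+C_2H+CP\theta$. The constants $C_1,C_2$ do not depend on $K$. Combining the two inequalities,
$$\left(1+\frac{C_1}K\right)D+\frac{C_1C_2}KH\ge-C_K'P\theta^\alpha.$$
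We choose $K\ge C_1C_2/\delta$ and obtain $D+\delta H\ge-C'_KP\theta^\alpha$. □

We can now replace a quadratic penalty by a linear load.

**Proposition 4.** *Let $0<\alpha<1$, and let $\theta_0$ correspond to $\delta=2^{-p}c_2$. Let $\omega\subset\Omega$ be open, and suppose that $u\in\mathcal U$, $\sigma\in L^{p'}$ and $\kappa>0$ satisfy*
$$J_\sigma(v)\ge J_\sigma(u)-\kappa\int_\omega|\nabla v-\nabla u|^2\quad\text{for all }v\in\mathcal U.\tag{14}$$
*Let $0<\theta\le\min(\theta_0,\kappa)$, $R^{p-2}=\kappa/\theta$ and $S_j=N_j(\theta)$. Let $(u_j,\sigma_j)$ equal $(u,\sigma)$ outside $S_j$, and be given in $S_j$ by Proposition 2 with $\gamma=1/j$. Then $u_j\rightharpoonup u$.*

*Suppose moreover that $v_j$ minimizes $J_{\sigma_j}$ and that*
$$\int_\omega1+|\nabla u|^p+|\sigma|^{p'}+|\nabla v_j-\nabla u_j|^p\le P$$
*for large $j$. Then $u_j$ is a $CP\theta^\alpha$-minimizer of $J_{\sigma_j}$ for large $j$.*

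PROOF. Put $T_j^i=\{x:\operatorname{dist}(jx_i,\mathbb Z)<\theta\}$. By (8), $u_j-u$ is bounded in $W^{1,p}$. It vanishes on the complement of $T_j^1\cup T_j^2$, whose indicator converges weakly* to $(1-2\theta)^2>0$. So each of its strong $L^p$ cluster points is zero, and $u_j\rightharpoonup u$.

The sequence $\sigma_j$ is bounded, hence so is $w_j=v_j-u_j\in X$. It suffices to bound from below the lower limit of $\Delta_j=J_{\sigma_j}(v_j)-J_{\sigma_j}(u_j)$ along a subsequence on which $w_j\rightharpoonup w$.

We first show that
$$\liminf_j\int_{S_j}|\nabla w_j|^2\ge2\theta\int_\omega|\nabla w|^2.\tag{15}$$
Given $l\le n$, choose $i\in\{1,2\}$ with $i\ne l$. This is where $n\ge2$ is essential. For $\xi\in C_c^\infty(\omega;\mathbb R^m)$ and large $j$ we have $T_j^i\cap\operatorname{supp}\xi\subset S_j$. Since $T_j^i$ is invariant in the direction $x_l$,
$$\int_{S_j}|\partial_lw_j|^2\ge\int_{T_j^i}(2\partial_lw_j\cdot\xi-|\xi|^2)=\int_{T_j^i}(-2w_j\cdot\partial_l\xi-|\xi|^2)\longrightarrow2\theta\int_\omega(2\partial_lw\cdot\xi-|\xi|^2).$$
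Taking the supremum over $\xi$ and summing over $l$ gives (15).

Now apply (9) with $Z=\nabla w_j$. One half of $c_2|\nabla w_j|^p$ absorbs $\sigma:\nabla w_j$ on $S_j$, by Young's inequality. The other half is at least $\delta|\nabla u+\nabla w_j|^p-C|\nabla u|^p$. Thus
$$\begin{aligned}\Delta_j\ge{}&\int_{\Omega\setminus S_j}W(x,\nabla u+\nabla w_j)+\delta\int_{S_j}|\nabla u+\nabla w_j|^p-\int_\Omega\big(W(x,\nabla u)+\sigma:\nabla w_j\big)\\&+\int_\Omega\big(k(x,v_j)-k(x,u_j)\big)+\frac\kappa{2\theta}\int_{S_j}|\nabla w_j|^2-C\int_{S_j}\big(1+|\nabla u|^p+|\sigma|^{p'}\big)-\frac1j.\end{aligned}$$
To the sequence $u+w_j$ we apply Proposition 3 on $\omega$ and Theorem A(a) on $\Omega\setminus\omega$. The terms containing $k$ converge by Rellich's theorem. With (10) and (15) we get
$$\liminf\Delta_j\ge J_\sigma(u+w)-J_\sigma(u)+\kappa\int_\omega|\nabla w|^2-CP\theta^\alpha.$$
By (14), this is at least $-CP\theta^\alpha$. Doubling $C$ finishes the proof. □

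## 4. A nonconvex Brøndsted–Rockafellar property

For a convex function, an almost minimizer is close to an exact minimizer of a small tilt [BR]. Without convexity one normally needs a nonlinear perturbation, as in Ekeland's principle. Iterating Proposition 4 lets us keep the perturbation linear.

Condition (14) is produced by a *proximal step*. Let $u$ be an $\eta$-minimizer of $J_\sigma$ and $\kappa>0$. By the direct method, $J_\sigma(v)+\kappa\int_\omega|\nabla v-\nabla u|^2$ has a minimizer $\hat u$. It is an $\eta$-minimizer of $J_\sigma$, and
$$\|\nabla\hat u-\nabla u\|_{L^2(\omega)}^2\le\eta/\kappa.\tag{16}$$
Expanding the square shows that $\hat u$ and $\hat\sigma=\sigma-2\kappa1_\omega(\nabla\hat u-\nabla u)$ satisfy (14).

**Proposition 5.** *For all $P\ge1$ and $\varepsilon\in(0,1)$ there is $\eta>0$, independent of $k$, $\omega$ and $\sigma$, with the following property. Let $\omega\subset\Omega$ be open and $\sigma\in L^{p'}$. Let $\mathcal B$ be the set of $\sigma'$ with $\sigma'=\sigma$ outside $\omega$ and $\|\sigma'-\sigma\|_{p'}\le1$. Assume that*
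$$\int_\omega1+|\nabla v|^p+|\sigma'|^{p'}\le P\quad\text{for all }\sigma'\in\mathcal B\text{ and all 1-minimizers }v\text{ of }J_{\sigma'}.\tag{17}$$
*Then for every $\eta$-minimizer $u$ of $J_\sigma$ there are $\sigma'\in\mathcal B$ and a minimizer $u'$ of $J_{\sigma'}$ such that*
$$\|\sigma'-\sigma\|_{p'}\le\varepsilon,\qquad\|\nabla u'-\nabla u\|_{L^2(\omega)}\le\varepsilon.$$

PROOF. Put $\beta=(p-2)/4$ and $\alpha=(1+\beta/2)/(1+\beta)<1$. For a small $\kappa_0\in(0,1)$, depending on $P$ and $\varepsilon$, set
$$\kappa_i=2^{-i}\kappa_0,\qquad\eta_i=\kappa_i^{1+\beta/4},\qquad\eta=\eta_0.$$
Starting from $(u^0,\sigma^0)=(u,\sigma)$, we construct $\sigma^i\in\mathcal B$ and $\eta_i$-minimizers $u^i$ of $J_{\sigma^i}$ with
$$\|\sigma^{i+1}-\sigma^i\|_{p'}+\|\nabla u^{i+1}-\nabla u^i\|_{L^2(\omega)}\le CP\big(\kappa_i^{\beta/8}+\kappa_i^{1/(2p)}\big).\tag{18}$$
We take $\kappa_0$ so small that the right-hand sides have sum at most $\varepsilon$.

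Given $(u^i,\sigma^i)$, make a proximal step with $\kappa=\kappa_i$. By (16), it changes the gradient in $L^2(\omega)$, and the load in $L^{p'}$, by at most $C\kappa_i^{\beta/8}$. Then apply Proposition 4 to $(\hat u,\hat\sigma)$ with $\theta=\kappa_i^{1+\beta}$, which is admissible for small $\kappa_0$. We have
$$R^{p-2}=\kappa_i^{-\beta},\qquad\theta R^p=\kappa_i^{1/2},\qquad\theta^\alpha=\kappa_i^{1+\beta/2}.$$
By (8), (10) and (17), the resulting pairs $(u_j,\sigma_j)$ satisfy, for large $j$,
$$\|\nabla u_j-\nabla\hat u\|_p^p+\|\sigma_j-\hat\sigma\|_{p'}^{p'}\le CP\kappa_i^{1/2}.$$
So they obey (18), and $\sigma_j\in\mathcal B$. By (17), the last hypothesis of Proposition 4 holds with $CP$ in place of $P$. Hence $u_j$ is a $CP\kappa_i^{1+\beta/2}$-minimizer of $J_{\sigma_j}$ for large $j$. If $\kappa_0$ is small, then $CP\kappa_i^{1+\beta/2}\le\eta_{i+1}$ for all $i$. We take one such pair as $(u^{i+1},\sigma^{i+1})$.

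By (18), $\sigma^i$ converges in $L^{p'}$ to some $\sigma'$, and $\nabla u^i$ converges in $L^2(\omega)$. By coercivity, $u^i$ is bounded in $W^{1,p}$. Any weak cluster point $u'$ minimizes $J_{\sigma'}$, and the two estimates follow from (18). □

PROOF OF THEOREM 2. For $0<\lambda\le1$, the functional $J^\lambda(v)=J(v)-\lambda\|v\|_2^2$ also satisfies (V), with the same $W$. If $u'$ minimizes $J^\lambda_{\sigma'}$, then for all $v\in\mathcal U$
$$J_{\sigma'}(v)-J_{\sigma'}(u')-2\lambda\int_\Omega u'\cdot(v-u')\ge\lambda\|v-u'\|_2^2.\tag{19}$$
So $u'$ is exposed for $J$, by the form $w\mapsto\int_\Omega(\sigma':\nabla w+2\lambda u'\cdot w)$.

(a) Let $u\in\mathcal U$ and $\varepsilon\in(0,1)$. We work with $J^1$. A proximal step with $\omega=\Omega$, $\sigma=0$ and a large $\kappa\ge1$ gives a pair $(\hat u,\hat\sigma)$ satisfying (14), with $\|\nabla\hat u-\nabla u\|_2\le\varepsilon$. For $\theta\le\theta_0$, let $(u_j,\sigma_j)$ be given by Proposition 4 with $\alpha=\frac12$.

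These loads may be large when $\theta$ is small, so we need estimates independent of $\theta$. By (1), there is $a\in L^1(\Omega)$ with
$$W(x,\nabla\hat u+Z)-W(x,\nabla\hat u)-\hat\sigma:Z\ge c|Z|^p-a(x).$$
We use this outside $S_j$, and (9) in $S_j$. For large $j$ we have $\|u_j-\hat u\|_p\le1$. The lower-order terms grow with a power less than $p$, so they are absorbed by means of Poincaré's inequality. Thus
$$J^1_{\sigma_j}(u_j+w)-J^1_{\sigma_j}(u_j)\ge c_3\|\nabla w\|_p^p-C_3\qquad(w\in X),\tag{20}$$
where $c_3>0$ and $C_3$ may depend on $k,X,\hat u,\hat\sigma$, but not on $\theta$ or $j$.

Inequality (20) has two consequences. First, by Proposition 4, $u_j$ is a $C_4\theta^{1/2}$-minimizer of $J^1_{\sigma_j}$ for large $j$. Second, $(\nabla u_j,\sigma_j)=(\nabla\hat u,\hat\sigma)$ on $\omega_j=\Omega\setminus\overline{S_j}$, so (17) holds for $J^1$, $\omega_j$ and $\sigma_j$ with some $P$. Neither $C_4$ nor $P$ depends on $\theta$ or $j$.

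Choose $\theta$ with $C_4\theta^{1/2}\le\eta(P,\varepsilon)$ and $5\theta|\Omega|\le\varepsilon$, and then choose $j$ large. Proposition 5 and (19) give an exposed $u'$ with
$$\|\nabla u'-\nabla u\|_{L^2(\omega_j)}\le2\varepsilon,\qquad|\Omega\setminus\omega_j|\le\varepsilon.$$
This proves (a).

(b) Represent $x^*$ by $\sigma$. The functionals $J^\lambda$ are uniformly coercive. Hence (17) holds for them with $\omega=\Omega$ and with $P$ independent of $\lambda$, and $u$ is an $O(\lambda)$-minimizer of $J^\lambda_\sigma$. Letting $\lambda\to0$, we obtain from Proposition 5 and (19) forms $x_i^*\to x^*$ and a bounded sequence $u_i$ such that $MJ(x_i^*)=\{u_i\}$ and $\nabla u_i\to\nabla u$ in $L^2$. We may assume that the gradients converge a.e.

Then $u_i\rightharpoonup u$, and the minimality of $u_i$ gives $\limsup\int_\Omega W(x,\nabla u_i)\le\int_\Omega W(x,\nabla u)$. Fatou's lemma, applied to $W(x,\nabla u_i)-c|\nabla u_i|^p+C\ge0$, yields $\limsup\|\nabla u_i\|_p\le\|\nabla u\|_p$. By uniform convexity of $L^p$, $u_i\to u$ in norm. □

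## 5. The scalar case

We prove (6) for a solvable $J$ under (S), which completes the proof of Theorem 1. Here $\bar J$ is convex, and no iteration is needed.

Let $u\in\mathcal U$. Let $O\subset\mathbb R$ be open and dense, and put
$$S=\{x\in\Omega:\ x_1\in O\text{ or }x_2\in O\}.$$
*A function $w\in X$ with $\nabla w=0$ a.e. in $S$ is zero.* Indeed, $S$ meets any open coordinate cube in $\Omega$ in a connected open set, on which $w$ equals a constant. On almost every segment of the cube parallel to the first axis, $w$ is continuous and takes that value on a dense set. So $w$ is constant in the cube, hence in $\Omega$, and $X$ contains no nonzero constant.

Put $\psi(F)=\frac c2|F|^p$, with $c$ as in (1), and $W_1=W-\psi$. The functional $\varphi\mapsto\int_SW_1(x,\nabla u+\nabla\varphi)$ on $W_0^{1,p}(S)$ is continuous, and its conjugate is finite everywhere. Since the space is reflexive, this conjugate is Fréchet differentiable at some point [As]. The minimizing sequences of the corresponding tilt converge in norm, so that tilt has a minimizer $\varphi$. Put $u'=u+\varphi$. By Theorem A(b) and minimality,
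$$W_1(x,\nabla u')=W_1^{**}(x,\nabla u')\quad\text{a.e. in }S.$$
Choose measurably
$$\sigma\in\partial W_1^{**}(x,\nabla u')+D\psi(\nabla u')\ \text{ in }S,\qquad\sigma\in\partial W^{**}(x,\nabla u)\ \text{ in }\Omega\setminus S.$$
By (4), $\sigma\in L^{p'}$. We have $W^{**}\ge W_1^{**}+\psi$, with equality at $\nabla u'(x)$ for a.e. $x\in S$. Therefore $\nabla u'(x)$ minimizes $F\mapsto W^{**}(x,F)-\sigma(x)\cdot F$ for a.e. $x\in\Omega$. For a.e. $x\in S$ it is the only minimizer, because $\psi$ is strictly convex.

So $u'$ minimizes $\bar J_\sigma$, and every minimizer has the same gradient as $u'$ in $S$. By the property of $S$ proved above, $u'$ is the only minimizer. Now (5) gives $W(x,\nabla u)=W^{**}(x,\nabla u)$ a.e. outside $S$. Since $|S|$ can be made arbitrarily small, (6) follows. □

## 6. The role of the assumptions

The following example is a version of the Bitter–Crum observation (see [CL]) that the elastic energy of a dilatational misfit in an isotropic medium does not depend on the arrangement of the phases.

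**Proposition 6.** *Let $m=n\ge1$, $1<p<\infty$ and $\Omega=(0,1)^n$. Let $X$ be the space of $u\in W^{1,p}(\Omega;\mathbb R^n)$ with zero normal component on $\partial\Omega$. Then*
$$J(u)=\int_\Omega h(\operatorname{div}u)+\tfrac12|\nabla u-\nabla u^T|^p,\qquad h(t)=\big||t|-1\big|^p,$$
*is coercive and solvable on $X$, but is not weakly lower-semicontinuous.*

PROOF. Extend each component $u_i$ to a $2$-periodic function, odd in $x_i$ and even in the other variables. The Calderón–Zygmund estimates on the torus give
$$\|\nabla u\|_p\le C\big(\|\operatorname{div}u\|_p+\|\nabla u-\nabla u^T\|_p\big).$$
They also give a topological decomposition $X=X_1\oplus X_2$ into gradients and divergence-free fields, in which $\operatorname{div}$ maps $X_1$ isomorphically onto the functions of mean zero in $L^p$.

Every tilted problem splits along this decomposition. On $X_2$ it is convex and coercive. On $X_1$ it consists in minimizing $\int_\Omega(h(\gamma)-a\gamma)$ subject to $\int_\Omega\gamma=0$, for some $a\in L^{p'}$. Let $\gamma$ solve this problem with $h^{**}$ in place of $h$. By Lyapunov's theorem, we can replace $\gamma$ on $\{|\gamma|<1\}$ by a function with values $\pm1$ without changing $\int\gamma$ or $\int a\gamma$. This solves the problem for $h$.

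Finally, functions of mean zero with values $\pm1$ that converge weakly to $0$ give $u_j\rightharpoonup0$ in $X_1$ with $J(u_j)=0<J(0)$. □

**Remark 1.** For $n=1$, the example satisfies (S), and also (V) if $p>2$. So Theorem 1 needs $n\ge2$.

**Remark 2.** For $p=2$, integration by parts on the torus turns the example into
$$J(u)=\int_\Omega|\nabla u|^2-2|\operatorname{div}u|+1.$$
This integrand satisfies (1), (2) and (3) with $g(F)=|F|^2$. So, for the class of boundary conditions allowed here, the condition $p>2$ in (V) cannot be weakened to $p\ge2$.

**Remark 3.** We leave open whether Theorem 1 holds for vector-valued maps under (1) alone, when $p>2$ or when $X=W_0^{1,p}$. The loads constructed above are general elements of $X^*$, and no further regularity is claimed for them.
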